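# Counting Pairs in Private Blotto: A Short Proof of the Median Stability Theorem, with a Corrected Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a platform asks users to annotate posts, people with opposing views each decide alone where to spend their effort. Do their choices admit a stable outcome? Donahue and Kleinberg modeled this question as the Private Blotto game, in which $N_a\ge N_b$ agents of two distinct biases each choose one of $M$ items. Their main theorem describes when a pure Nash equilibrium exists under the median outcome. It assumes that there are at least as many agents as items, and that an empty item costs at least half the gap between the biases. Under the same assumptions, we give a short, self-contained proof that an equilibrium fails to exist exactly when $N_b\ge1$, $N_a-N_b\ge M$ and $\lfloor N_a/2\rfloor+\lfloor N_b/2\rfloor<M$. The key observation is that the first two conditions force every item in an equilibrium to hold two agents of the same type. The original statement is false on two boundary families, which we identify exactly. We recover it everywhere else.

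## 1 Introduction

Tools such as Community Notes rely on volunteers to add context to online posts [Wojcik et al., 2022]. A volunteer may care about many posts while having time for only one, and may prefer the post where one more label would change the verdict. The classical model for spreading limited effort over several contests is the Colonel Blotto game [Borel, 1921], in which each side has a commander. Volunteers have none, which led Donahue and Kleinberg [2025] to the following variant.

**Definition 1 (Private Blotto).** Each of $N_a$ agents of type $A$ and $N_b$ agents of type $B$ independently picks one of $M$ items. An outcome function turns the biases present on an item into a single value. Every agent wants the values of all items to be near its own bias. For which $(N_a,N_b)$ is there an arrangement in which nobody gains by moving?

Their Theorem 1 addresses this question for the median outcome, which amounts to majority rule on each item. The purpose of this paper is to give a simpler proof of that theorem. The statement as printed needs a correction on its boundary, so we prove the corrected equivalence, over the same range of parameters.

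**Counting pairs.** Our argument is organized around
$$P=\lfloor N_a/2\rfloor+\lfloor N_b/2\rfloor,$$
the largest number of disjoint same-type pairs that the agents can form. A pair can hold an item against any single newcomer, so it is natural that $M$ pairs should be enough for stability. We show that $M$ pairs are also *necessary* when both types are present and one outnumbers the other by at least $M$.

### 1.1 The earlier proof and further related work

The only earlier proof we know of is that of Donahue and Kleinberg [2025]. All statements and numbering cited below refer to its arXiv version. That proof begins with a lemma on empty items. For non-existence, it lists three unstable configurations and their mirror images, and uses three summation arguments to show that one of them must appear. For existence, it gives two allocation algorithms, each analyzed by parity cases.

We keep several of its ideas. Both shapes of equilibrium that we use appear there: items won by at least two, and ties together with singletons. So do the improving moves and the idea of summing margins over items.

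Our contribution is the pair criterion, which reduces non-existence to one averaging step and two moves, and a split-or-merge construction that reaches the second shape directly. The resulting proof has no parity cases and needs no separate lemma on empty items. It invokes no result of the earlier paper.

Other work on Blotto games asks different questions. Hart [2008] studies the discrete game with two commanders, and Paarporn et al. [2021] study a side whose resources are divided among teammates. Han et al. [2025] discuss Private Blotto as an application of equilibria that resist coalitions of bounded size. Bichler and Ghosh [2026] study the computational complexity of discrete Colonel Blotto games.

### 1.2 Overview of results

All of our results assume distinct biases, at least as many agents as items, and an empty-item cost of at least half the gap between the biases. Section 2 gives the model.

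Section 3.1 states the median characterization (Theorem 1) and derives it from three short lemmas. Section 3.2 compares it with the printed statement. For example, with two items, three agents of type $A$ and one of type $B$ have no stable arrangement, although the printed statement predicts one.

Section 3.3 is an independent supplement on the mean outcome. It gives a short proof of two further results of Donahue and Kleinberg: stable arrangements are nearly even when both types are present, and arbitrarily large populations can lack a stable arrangement. Section 4 concludes, and Appendix A contains the proofs.

## 2 Model

We use the model of Donahue and Kleinberg. There are $M$ items and $N=N_a+N_b$ agents, with the types named so that $N_a\ge N_b$. The two types have real biases $\beta_a$ and $\beta_b$. An *arrangement* assigns each agent to one item. We write $(a_i,b_i)$ for the numbers of agents of each type on item $i$, and call $a_i-b_i$ its *margin*.

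### 2.1 Outcome functions

The *median outcome* of a nonempty item is $\beta_a$ if its margin is positive, $\beta_b$ if its margin is negative, and $(\beta_a+\beta_b)/2$ if the types are tied. The *mean outcome* is $(a_i\beta_a+b_i\beta_b)/(a_i+b_i)$.

### 2.2 Agent cost

An agent's cost is a sum over all $M$ items. A nonempty item contributes the distance from its outcome to the agent's bias, and an empty item contributes a constant $c$.

**Definition 2 (Stability).** An arrangement is *stable* if it is a pure Nash equilibrium: no single agent strictly lowers its cost by moving to another item.

## 3 More agents: $N\ge M$

Throughout this section we assume
$$N\ge M\ge2,\qquad N_a\ge N_b,\qquad c\ge\tfrac12|\beta_a-\beta_b|>0. \tag{$*$}$$
The bound on $c$ is the standing assumption under which Donahue and Kleinberg state their theorem. Two trivial cases are set aside. If $M=1$, nobody can move. If $\beta_a=\beta_b$, any arrangement that covers all items has cost zero.

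### 3.1 Median outcome

Our main result determines exactly which instances admit a stable arrangement.

**Theorem 1.** *Assume $(*)$ and the median outcome. There is no stable arrangement if and only if*
$$N_b\ge1,\qquad N_a-N_b\ge M,\qquad\text{and}\qquad P=\lfloor N_a/2\rfloor+\lfloor N_b/2\rfloor<M.$$

We prove this through three lemmas, each under the hypotheses of the theorem. First, Lemma 1 gives the obstruction. With a large surplus, type $A$ has a spare agent for any item where one more vote would help, so no such item can remain. This in turn frees every type $B$ agent to challenge a lone opponent.

**Lemma 1.** *If $N_b\ge1$ and $N_a-N_b\ge M$, then in a stable arrangement every item holds two agents of the same type.*

Next, Lemma 2 shows that having enough pairs suffices.

**Lemma 2.** *If $P\ge M$, a stable arrangement exists.*

Finally, Lemma 3 handles a small surplus, where the agents can be arranged so that each is needed where it stands.

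**Lemma 3.** *If $N_a-N_b<M$, a stable arrangement exists.*

These lemmas, proved in Appendix A.1, give Theorem 1. If all three conditions hold, then by Lemma 1 a stable arrangement would contain $M$ disjoint same-type pairs, contradicting $P<M$. If the second or third condition fails, Lemma 3 or Lemma 2 supplies a stable arrangement. If $N_b=0$, any arrangement that covers all items has cost zero and is stable.

### 3.2 The median-critical region

Donahue and Kleinberg define the *median-critical region* $R$, for $N_a\ge N_b$, by
$$N\le2M,\qquad M<N_a,\qquad 1\le N_b<N_a-M.$$
Their Theorem 1 asserts that a stable arrangement exists precisely outside $R$. Two examples, checkable directly from the definitions, show that each direction needs an adjustment.

- **Outside $R$, with no stable arrangement.** Take $M=2$ and $(N_a,N_b)=(3,1)$. Suppose the type $B$ agent shares its item with $k$ agents of type $A$. If $k\le1$, a type $A$ agent gains by joining it, and $A$ still wins the other item. If $k\ge2$, the type $B$ agent is losing anyway, and gains by moving to the other item, which is empty or holds one opponent.
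- **Inside $R$, with a stable arrangement.** Take $M=5$ and $(N_a,N_b)=(8,2)$, and put one same-type pair on each item. No single move changes any outcome.

Corollary 1 shows that every discrepancy is of one of these two kinds.

**Corollary 1.** *Assume $(*)$ and the median outcome. A stable arrangement exists if and only if $(N_a,N_b)\notin R$, with exactly the following exceptions:*

1. *If $N_b\ge1$, $N_a-N_b=M$ and $P<M$, the point is outside $R$ but has no stable arrangement.*
2. *If $(N_a,N_b)\in R$, $N=2M$ and both counts are even, the point has a stable arrangement.*

Both corrections have traces in the original paper. Its Lemma 3 already asserts stability when $N=2M$ and both counts are even. Its text also lists $(4,1)$ as critical for $M=3$, which agrees with our Theorem 1 although that point is outside $R$.

### 3.3 Mean outcome

This subsection is not needed for Theorem 1. The next result recovers Theorems 4 and 2 of Donahue and Kleinberg, using their move inequality and their family of examples. The proof is shortened by adding together the move inequalities of the two types.

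**Theorem 2.** *Assume $(*)$, $N_b\ge1$ and the mean outcome. In every stable arrangement, $|a_j-a_k|\le1$ and $|b_j-b_k|\le1$ for all items $j,k$. In particular, each $a_i$ is within $1$ of $N_a/M$ and each $b_i$ is within $1$ of $N_b/M$. Moreover, if $M=2$ and $(N_a,N_b)=(2t+3,2t+1)$ for an integer $t\ge0$, no stable arrangement exists.*

The hypothesis $N_b\ge1$ is not explicit in the original, but it is needed. With only one type, every arrangement that covers all items is stable, however uneven it is.

## 4 Discussion

Under $(*)$, a median game has a stable arrangement for one of three reasons: only one type is present, the surplus is smaller than the number of items, or there are enough pairs to hold every item. The qualitative conclusion of Donahue and Kleinberg survives the boundary correction, since instability still requires $N\le2M$.

We have not treated fewer agents than items, smaller values of $c$, or items of unequal importance. Lemmas 1 and 2 never weigh a gain on one item against a loss on another, so they may be a useful starting point for the last two of these settings.

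## A Proofs for Section 3

### A.1 Median outcome

Rescale costs so that $|\beta_a-\beta_b|=2$. A nonempty item then costs an agent $0$, $1$ or $2$ according to whether its type wins, ties or loses. An empty item costs $c\ge1$.

**Lemma 1.** *If $N_b\ge1$ and $N_a-N_b\ge M$, then in a stable arrangement every item holds two agents of the same type.*

*Proof.* No item has margin $0$ or $-1$. If item $j$ did, the other $M-1$ margins would sum to at least $M$, so one of them would be at least $2$. A type $A$ agent could leave that item without changing its outcome. It would gain by moving to $j$, where it fills an empty item, turns a tie into a win, or turns a loss into a tie.

This rules out items of the form $(0,0)$, $(1,1)$ and $(0,1)$. It also shows that any type $B$ agent can leave its item without changing the outcome, because raising a margin other than $0$ or $-1$ by one preserves its sign. Hence no item has the form $(1,0)$ either, since a type $B$ agent would move there and turn a loss into a tie. So every item has $a_i\ge2$ or $b_i\ge2$. ∎

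**Lemma 2.** *If $P\ge M$, a stable arrangement exists.*

*Proof.* If $N_b\le1$, then $N_a\ge2M$. Put at least two type $A$ agents on every item. Type $A$ then wins every item wherever the type $B$ agent, if there is one, stands. So nobody can gain.

If $N_b\ge2$, both types can form a pair. Since $P\ge M\ge2$, we can choose $M$ disjoint same-type pairs, including at least one of each type. Put one pair on each item, and send each remaining agent to an item held by its own type. Every item is won by at least two, so no single move changes any outcome. ∎

**Lemma 3.** *If $N_a-N_b<M$, a stable arrangement exists.*

*Proof.* Match each type $B$ agent with a different type $A$ agent. This forms $N_a$ groups: $N_b$ mixed couples and $N_a-N_b$ singletons.

- If $N_a\le M$, split $M-N_a$ couples into singletons. There are enough couples because $N\ge M$.
- If $N_a>M$, merge $N_a-M+1$ couples into one group. There are enough couples because $N_a-N_b<M$.

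We now have exactly $M$ groups, each a singleton or a tie. Give each group its own item. An agent who moves loses at least $1$ on the item it leaves, which becomes empty or goes from a tie to a loss. It gains at most $1$ on the item it joins, because that item is nonempty and one agent cannot turn a loss into a win. ∎

This completes the proof of Theorem 1.

### A.2 The median-critical region

*Proof of Corollary 1.* The number $2P$ equals $N$ minus the number of odd entries in $(N_a,N_b)$. Thus $P<M$ if $N<2M$, and $P\ge M$ if $N>2M$. When $N=2M$, we have $P\ge M$ exactly when both counts are even.

The region $R$ is given by $N_b\ge1$, $N_a-N_b>M$ and $N\le2M$. So the points that satisfy the conditions of Theorem 1 but lie outside $R$ are those of the first family. The points of $R$ that fail those conditions are those of the second family. ∎

### A.3 Mean outcome

*Proof of Theorem 2.* Here rescale so that $|\beta_a-\beta_b|=1$ and $c\ge\frac12$, and write $n_i=a_i+b_i$. A nonempty item costs type $A$ the amount $b_i/n_i$ and type $B$ the amount $a_i/n_i$. The argument for the first claim does not use $N_a\ge N_b$, only that both types are present, so it is symmetric in the types.

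Suppose a stable arrangement has $a_j\ge a_k+2$. Leaving $j$ costs a type $A$ agent $b_j/(n_j(n_j-1))<\frac12$, so $k$ is nonempty. Also $b_j\ge1$, since otherwise that agent could leave for free and gain by joining a type $B$ agent. Neither type gains by moving from $j$ to $k$, so
$$\frac{b_k}{n_k(n_k+1)}\le\frac{b_j}{n_j(n_j-1)},\qquad \frac{a_k}{n_k(n_k+1)}\le\frac{a_j}{n_j(n_j-1)}.$$
Adding these gives $n_j\le n_k+2$.

We now use $b_k-b_j\ge n_k+2-n_j$ three times. It first gives $b_k\ge b_j$, so the left inequality forces $n_j\le n_k+1$. It then gives $b_k>b_j$, so the left inequality forces $n_j\le n_k$. Finally it gives $b_k\ge b_j+2$.

This last bound is our starting assumption with the types and items exchanged, so also $n_k\le n_j$. With $n_j=n_k$, the left inequality yields
$$(b_j+2)(n_j-1)\le b_j(n_j+1).$$
This says $a_j\le1$, a contradiction. Thus the counts of each type differ by at most $1$ across items, and each is within $1$ of their average.

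Now let $M=2$ and $(N_a,N_b)=(2t+3,2t+1)$. Up to exchanging the items, only two candidates for a stable arrangement remain.

- In $(t+2,t),(t+1,t+1)$, a type $A$ agent moving to the second item lowers its cost by $\frac1{2t+2}\left(\frac{t+1}{2t+3}-\frac{t}{2t+1}\right)>0$.
- In $(t+2,t+1),(t+1,t)$, a type $B$ agent moving to the second item lowers its cost by $\frac1{2t+2}\left(\frac{t+1}{2t+1}-\frac{t+2}{2t+3}\right)>0$.

Neither candidate is stable. ∎
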